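\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{Sharp existence thresholds for the quadrature surface problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find, in every dimension, the exact mass that forces a source to have a
quadrature surface: a positive measure carried by a ball of radius $R$ has an
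analytic quadrature surface enclosing that ball as soon as its mass exceeds the
area of the sphere of radius $2R$. We also give the sharp inner radius of this
surface, and prove uniqueness above an explicit mass. In the plane we then show
that the threshold known for a uniform density on a segment is valid for every
compact connected set of finite length.
\end{abstract}

{\small\noindent\textbf{Keywords:} Quadrature surface, Newtonian potential,
Maximum principle, Harmonic measure, Entropy.}

\section{Introduction}

Fix $k>0$ and a nonzero finite positive measure $\mu$ with compact support in
$\R^N$, $N\ge2$, and write $C$ for the convex hull of $\supp\mu$. A
\emph{solution} of the quadrature surface problem $QS(\mu,k)$ is a bounded open
set $\Omega\supset\supp\mu$ of class $C^{2,\alpha}$ for which one can solve
\[
\left\{\begin{array}{rl}
-\Delta u=\mu&\text{in }\Omega,\\
u=0&\text{on }\partial\Omega,\\
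|\nabla u|=k&\text{on }\partial\Omega.
\end{array}\right.
\]
We say that $\Omega$ \emph{encloses} a compact set $K$ if $K\subset\Omega$. The
main difficulty of the existence theory is to keep the free boundary away from
the source.

By the method of moving planes, H.~Shahgholian \cite{sh} (see also
\cite[Remark 4.1]{ba}) obtained the following properties of a solution enclosing
$C$. Here $y$ is any Cartesian coordinate such that $C\subset\{y<0\}$.
\begin{enumerate}
\item[(S1)] The reflection of $\Omega\cap\{y>0\}$ in $\{y=0\}$ lies in $\Omega$.
\item[(S2)] $u_y<0$ on $\overline\Omega\cap\{y\ge0\}$, and every inner normal
ray of $\partial\Omega$ meets $C$.
\end{enumerate}

A.~Henrot \cite{he} studied existence by sub- and supersolutions. B.~Gustafsson
and H.~Shahgholian \cite{gs} used a variational method, and showed that a measure
carried by the ball $B_R$ admits a solution enclosing that ball if its mass
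exceeds $2k|\partial B_{6R}|$. The simpler condition
\begin{equation}\label{per}
\mu(\R^N)>k|\partial C|
\end{equation}
was proposed by M.~Barkatou \cite{ba2} as necessary and sufficient for a solution
enclosing $C$. In \cite{ba} he treats a constant density $a$ on a segment of the
plane, for which \eqref{per} reads $a>2k$. Recently Barkatou, Khatmi and
El~Morsalani \cite{bke} gave a source in a ball of $\R^3$ for which \eqref{per}
is not sufficient. This leaves two questions. What mass does guarantee existence?
And how far does the threshold of the segment extend?

The aim of this article is to answer both. We first show that, for measures
carried by $\overline B_R$, the exact threshold is $k|\partial B_{2R}|$
(Theorem~\ref{t1}). For every centrally symmetric $C$, the right-hand side of
\eqref{per} must therefore be replaced by $k|\partial B_{\diam C}|$. Next we
locate the solution and study its uniqueness (Theorem~\ref{t2}). For quadrature
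\emph{domains}, where the mass is spread over $\Omega$ instead of
$\partial\Omega$, the corresponding sharp estimates are due to M.~Sakai
\cite{sa}. Our proof rests on a two-point inequality for Newtonian potentials.

Finally, we prove that every closed rectifiable plane curve carrying a density
$b>k$ is enclosed by a solution (Theorem~\ref{t3}). The curve may have cusps or
spirals, and it may retrace itself. It follows that $a>2k$ suffices on every
continuum of finite length, and that \eqref{per} is necessary and sufficient for
a constant density on the boundary of any plane convex set. Here the tool is an
entropy estimate for harmonic measure.

\section{Preliminary results}

Balls $B_s$ are open and centred at the origin, and $\omega=|\partial B_1|$. We
put $\Phi(s)=s^{2-N}/((N-2)\omega)$ if $N\ge3$ and
$\Phi(s)=-\frac1{2\pi}\log s$ if $N=2$. The potential
$U^\mu(z)=\int\Phi(|z-c|)\,d\mu(c)$ satisfies $-\Delta U^\mu=\mu$.

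Our first lemma shows that $(U^\mu-t)_+$ is a subsolution for an optimal range of
levels $t$.

\begin{lemma}\label{two}
Let $\mu\ge0$ have mass $M$ and be carried by $\overline B_R$. If $R<|x|\le|z|$
and $U^\mu(z)\ge U^\mu(x)$, then
\[
|\nabla U^\mu(z)|\ge\frac{M}{\omega\,(|x|+R)^{N-1}}.
\]
\end{lemma}

\begin{proof}
Put $d=|x|+R$, $p=-Rx/|x|$ and $q=(x+p)/2$. The point $q$ lies on the segment
$[0,x]$, and $|c-q|\le d/2$ for all $c\in\overline B_R$.

If $z\ne x$, let $\sigma$ be the reflection that exchanges $x$ and $z$, and let
$s$ be the signed distance to its mirror, with $s(x)>0$. Since $|x|\le|z|$ we
have $s(0)\ge0$, so $\lambda:=s(q)/s(x)\ge0$. If $z=x$, let $\sigma$ be the
identity and $\lambda=0$. In both cases $e=(z-\sigma p)/d$ is a unit vector.

Fix $c\in\overline B_R$ and write $\alpha=|z-c|$, $\beta=|x-c|$. A reflection
satisfies $|c-\sigma w|^2=|c-w|^2+4s(c)s(w)$. Taking $w=q$ and $w=x$, we get
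\[
|c-\sigma q|^2=|c-q|^2+\lambda(\alpha^2-\beta^2),
\]
and this is trivially true when $z=x$. As $\sigma q$ is the midpoint of $z$ and
$\sigma p$,
\begin{equation}\label{geo}
d\,e\cdot(z-c)-\alpha^2=(z-c)\cdot(c-\sigma p)
=\frac{d^2}4-|c-\sigma q|^2\ge\lambda(\beta^2-\alpha^2).
\end{equation}
The convexity of $t\mapsto\Phi(\sqrt t)$ and the definition of $\Phi$ give
\[
\frac{\beta^2-\alpha^2}{\omega\alpha^N}\ge2\big(\Phi(\alpha)-\Phi(\beta)\big),
\qquad
\frac{\alpha^{2-N}}\omega=\frac{\beta^{2-N}}\omega
+(N-2)\big(\Phi(\alpha)-\Phi(\beta)\big).
\]
Divide \eqref{geo} by $\omega\alpha^N$, use these two relations and
$\beta\le d$, and integrate against $\mu$. The result is
\[
-d\,e\cdot\nabla U^\mu(z)\ge\frac{Md^{2-N}}{\omega}
+(N-2+2\lambda)\big(U^\mu(z)-U^\mu(x)\big),
\]
which proves the lemma.
\end{proof}

\begin{definition}
Let $\gamma:[0,\ell]\to\R^2$, $\ell>0$, be a closed curve parametrized by arc
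length, not necessarily simple. Its \emph{length measure} $s_\gamma$ is the image
under $\gamma$ of Lebesgue measure on $[0,\ell]$. Its \emph{hull} is the union of
its image and of the bounded components of the complement of the image.
\end{definition}

In the next lemma, hyperbolic metrics have curvature $-1$.

\begin{lemma}\label{ent}
Let $\Omega\subset\R^2$ be a bounded connected open set of class $C^{1,\alpha}$.
Let $\mu\ge0$ have compact support in $\Omega$, and suppose that its Green
potential $u$ satisfies $|\nabla u|\le k$ on $\partial\Omega$. Let $\gamma$ be a
closed rectifiable curve, homotopic to a point in $\Omega$, such that
$\mu\ge b\,s_\gamma$ with $b>k$. Then the diameter of $\gamma$ in the hyperbolic
metric of $\Omega$ is at most $8/\log(b/k)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a lower bound for the covering map.}
Let $\varphi:\D\to\Omega$ be a holomorphic universal covering by the unit disc,
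and let $\psi=\log|\varphi'|$, a harmonic function. The curve $\gamma$ lifts to a
closed curve $\tilde\gamma$. Let $\tilde\mu$ be the image of $b\,dt$ under
$\tilde\gamma$, and let $G$ be its Green potential in $\D$. The inner normal
derivative of $G$ is $g(\xi)=\int P(\zeta,\xi)\,d\tilde\mu(\zeta)$, where $P$ is
the Poisson kernel. We claim that
\begin{equation}\label{psi}
\psi(\zeta)\ge\int P(\zeta,\xi)\log\frac{g(\xi)}k\,|d\xi|.
\end{equation}

The function $u\circ\varphi$ is positive and superharmonic, and its Riesz measure
dominates $\tilde\mu$. Hence $u\circ\varphi\ge G$. Moreover
$\min(u,1)\le A\dist(\cdot,\partial\Omega)$ for some constant $A$. The Schwarz
lemma, applied to a branch of $\varphi^{-1}$, then gives
\[
c_0(1-|\zeta|)\le\min(G(\zeta),1)\le A\dist(\varphi(\zeta),\partial\Omega)
\le A(1-|\zeta|^2)|\varphi'(\zeta)|
\]
with $c_0>0$. So $\psi$ is bounded below. It therefore has finite radial limits
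$\psi^*$ almost everywhere, and it dominates their Poisson integral.

Let $\xi$ be a point where this limit exists. Then $\varphi(s\xi)$ converges as
$s\to1$. Since $\varphi$ is a covering, the limit lies on $\partial\Omega$.
Consequently
\[
G(s\xi)\le u(\varphi(s\xi))\le(k+o(1))\dist(\varphi(s\xi),\partial\Omega)
\le\big(ke^{\psi^*(\xi)}+o(1)\big)(1-s).
\]
Thus $g\le ke^{\psi^*}$ almost everywhere, and \eqref{psi} follows.

We now replace $\D$ by the strip $S=\{|\im\zeta|<\pi/2\}$, through the map
$T(\zeta)=\tanh(\zeta/2)$, and keep the same letters for the corresponding
objects in $S$. Both $\psi$ and $\log g$ acquire the term $\log|T'|$. This term
is harmonic, continuous on $\overline S$ and of linear growth, so it equals its
own Poisson integral. Hence \eqref{psi} holds in $S$.

Take two distinct points of $\tilde\gamma$. We may choose the covering so that
they are $0$ and $X>0$. Their hyperbolic distance is $X$, so it is enough to
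prove that $\log(b/k)\le8/X$.

\emph{Step 2: a lower bound for an entropy.}
These two points split $\tilde\gamma$ into two arcs from $0$ to $X$. For $0<x<X$,
let $\zeta_1(x)$ and $\zeta_2(x)$ be the first points of these arcs with real
part $x$. Define a probability measure on $S$ and a probability density on
$\partial S$ by
\[
\nu=\frac1{2X}\int_0^X\big(\delta_{\zeta_1(x)}+\delta_{\zeta_2(x)}\big)\,dx,
\qquad m(\xi)=\int P(\zeta,\xi)\,d\nu(\zeta).
\]
Along the curve, $dt=e^\psi|d\tilde\gamma|\ge e^\psi|d\re\tilde\gamma|$. Hence
$\tilde\mu\ge2bXe^\psi\nu$. Jensen's inequality for the probability measure
$P(\cdot,\xi)\nu/m(\xi)$ yields
\[
m(\xi)\log\frac{g(\xi)}{m(\xi)}
\ge\int P(\zeta,\xi)\big(\log(2bX)+\psi(\zeta)\big)\,d\nu(\zeta).
\]
Integrate over $\partial S$ and apply \eqref{psi}:
\[
\int m\log g-\int m\log m\ge\log(2bX)+\int\psi\,d\nu
\ge\log\frac{2bX}k+\int m\log g.
\]
All the integrals converge, since $g$ and $m$ are comparable to $e^{-|\re\xi|}$.
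The unknown function $g$ cancels, and we are left with
\begin{equation}\label{low}
-\int m\log m\ge\log\frac{2bX}k.
\end{equation}

\emph{Step 3: an upper bound for the same entropy.}
Let $d(\xi)=\dist(\re\xi,[0,X])$. Then $e^{-d}/(2X+4)$ is a probability density
on $\partial S$, so by Jensen's inequality
\[
-\int m\log m\le\log(2X+4)+\int d(\xi)\,m(\xi)\,|d\xi|.
\]
The function
\[
H(x+i\eta)=\sqrt2\,\cos(\eta/2)\big(e^{(x-X)/2}+e^{-x/2}\big)
\]
is positive and harmonic in $S$, and $H\ge d$ on $\partial S$. The last integral
is therefore at most $\int H\,d\nu\le4\sqrt2/X$. Together with \eqref{low}, this
gives
\[
\log\frac bk\le\log\Big(1+\frac2X\Big)+\frac{4\sqrt2}X\le\frac8X.\qedhere
\]
\end{proof}

To construct solutions we use the functional of \cite{ac,gs}, together with the
following classical regularity results \cite{ac,ca,kn} (see also \cite{ve}).
\begin{enumerate}
\item[(R)] Let $Q>0$ be smooth, and let $u\ge0$ minimize
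$\int|\nabla v|^2+Q^2\chi_{\{v>0\}}$ under compactly supported perturbations in
an open set. Then $u$ is locally Lipschitz there, and harmonic in $\{u>0\}$.
Suppose that $N=2$, or that $Q$ is constant and $\{u>0\}$ is locally the subgraph
of a Lipschitz function. Then $\{u>0\}$ is locally of class $C^{1,\alpha}$ and
$|\nabla u|=Q$ on its boundary. This boundary is analytic wherever $Q$ is locally
constant.
\end{enumerate}

\begin{proposition}\label{min}
Let $0\le f\in C_c^\infty(\R^N)$, with $\int f=k|\partial B_r|$ and $r>0$, and
put $U=U^f$. Let $D$ be a smooth connected open set and $D'$ an open set, with
$\supp f\subset D$ and $\overline D\subset D'\subset B_{R_0}$. There is a smooth
function $Q$, with $0<Q\le k$ and $Q=k$ outside $D'$, such that
\[
J(v)=\int_{\R^N}\big(|\nabla v|^2-2fv+Q^2\chi_{\{v>0\}}\big)
\]
has a largest minimizer $u$ among nonnegative compactly supported functions of
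$H^1(\R^N)$. It is continuous, and $\Omega=\{u>0\}$ satisfies:
\begin{enumerate}
\item[(M1)] $\Omega$ is connected, $D\subset\Omega\subset B_{3R_0+r}$, and
$-\Delta u=f$ in $\Omega$;
\item[(M2)] if $\{U>t\}$ is bounded and $|\nabla U|\ge k$ on
$\{U>t\}\setminus D$, then $\{U>t\}\subset\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $d=\dist(\cdot,\partial D)$. By Hopf's lemma, the Green potential of $f$ in
$D$ is at least $c_0d$ for some $c_0>0$. By Hardy's inequality,
$\int_Dw^2/d^2\le A\int_D|\nabla w|^2$ for $w\in H^1_0(D)$. Choose $Q$ equal on
$D$ to a constant $\varepsilon\in(0,k)$ with $A\varepsilon^2<c_0^2$.

Let $t_0=k|\partial B_r|\,\Phi(2R_0+r)$ and $v_0=(U-t_0)_+$. We have
$\overline B_{R_0+r}\subset\{U>t_0\}\subset B_{3R_0+r}$, so $|\nabla U|<k=Q$ on
$\{U\le t_0\}$. For an admissible $v$, put $w=(v-v_0)_+$. Using
$\int\nabla U\cdot\nabla w=\int fw$, we find
\[
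J(v)-J(v-w)=\int_{\{U>t_0\}}|\nabla w|^2
+\int_{\{U\le t_0,\ v>0\}}\big(|\nabla(v-U)|^2+k^2-|\nabla U|^2\big).
\]
This is positive unless $v\le v_0$. The direct method in $H^1_0(B_{3R_0+r})$
therefore provides minimizers. They all lie below $v_0$, and they form a compact
set in $L^2$. Since
\[
J(\max(v_1,v_2))+J(\min(v_1,v_2))=J(v_1)+J(v_2),
\]
the maximum of two minimizers is a minimizer. A minimizer $u$ with maximal
integral is thus the largest one.

Let $h$ solve $-\Delta h=f$ in $D$ with $h-u\in H^1_0(D)$, so that $h\ge c_0d$.
Let $Z=D\cap\{u=0\}$. Replacing $u$ by $h$ in $D$ cannot lower $J$, whence
\[
c_0^2|Z|\le\int_D\frac{(h-u)^2}{d^2}\le A\int_D|\nabla(h-u)|^2
\le A\varepsilon^2|Z|.
\]
So $|Z|=0$ and $u=h>0$ in $D$. Outside $\supp f$ we apply the first part of (R).
The maximum principle excludes components of $\Omega$ that do not contain $D$,
and (M1) is proved.

For (M2), put $w=(U-t-u)_+$. Then
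\[
J(u)-J(u+w)=\int|\nabla w|^2-\int_{\{u=0,\ U>t\}}Q^2.
\]
The set $\{u=0,\ U>t\}$ misses $D$, and $|\nabla w|=|\nabla U|\ge k$ almost
everywhere on it. Hence $u+w$ is a minimizer, and $w=0$ because $u$ is the
largest.
\end{proof}

\begin{remark}\label{moll}
Let $f$ be the convolution of $\mu$ with a radial mollifier that is positive
exactly on a small ball. By the mean value property, $U^f=U^\mu$ outside
$\supp f$. In a bounded open set containing $\supp f$, the Green potentials of
$f$ and $\mu$ therefore agree near the boundary. Such a set solves $QS(\mu,k)$ if
and only if it solves $QS(f,k)$.
\end{remark}

\section{Main results}

For any solution, Green's formula gives
\begin{equation}\label{flux}
\mu(\R^N)=k|\partial\Omega|.
\end{equation}
It is thus natural to measure the mass by the radius $r=r(\mu)$ for which
$\mu(\R^N)=k|\partial B_r|$. If $P_\Omega$ is the Poisson kernel of $\Omega$, the
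overdetermined condition reads
\begin{equation}\label{poi}
\int P_\Omega(c,\xi)\,d\mu(c)=k\qquad(\xi\in\partial\Omega).
\end{equation}
Recall that $P_\Omega(\cdot,\xi)\le P_{\Omega'}(\cdot,\xi)$ when
$\Omega\subset\Omega'$ and $\xi\in\partial\Omega\cap\partial\Omega'$.

\begin{theorem}\label{t1}
Let $N\ge2$ and $r,R>0$. The following are equivalent.
\begin{enumerate}
\item $r>2R$.
\item For every positive measure $\mu$ of mass $k|\partial B_r|$ carried by
$\overline B_R$, the problem $QS(\mu,k)$ has a solution enclosing
$\overline B_R$.
\end{enumerate}
When they hold, the solution can be taken star-shaped, with analytic boundary.
\end{theorem}

\begin{corollary}\label{c1}
Let $C$ be a centrally symmetric compact convex set, not a point. If
$r>\diam C$, every positive measure of mass $k|\partial B_r|$ carried by $C$
admits a solution enclosing $C$. If $r<\diam C$, there is such a measure, with
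support exactly $C$, that admits none.
\end{corollary}

The next theorem applies to all solutions enclosing the ball, however they are
obtained.

\begin{theorem}\label{t2}
Let $\mu$ be carried by $\overline B_R$, let $r=r(\mu)>2R$, and let $\Omega$ be a
solution enclosing $\overline B_R$.
\begin{enumerate}
\item $B_{r-R}\subset\Omega$.
\item If $r\ge\frac{2N}{N-1}R$, no other solution encloses $\overline B_R$.
\item If $N=2$, then $\Omega\subset C+B_r\subset B_{r+R}$.
\end{enumerate}
\end{theorem}

A point mass on $\partial B_R$ shows that the radii $r-R$ and $r+R$ are optimal.

For a source spread along a plane curve, a condition on the density replaces the
condition on the mass, and the shape of the curve plays no role.

\begin{theorem}\label{t3}
Let $\gamma$ be a closed rectifiable plane curve with hull $K$, and let $\mu$ be
a finite measure carried by $K$. If $\mu\ge b\,s_\gamma$ for some $b>k$, then
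$QS(\mu,k)$ has a solution with analytic boundary that encloses $K$.
\end{theorem}

\begin{corollary}\label{c2}
\leavevmode
\begin{enumerate}
\item Let $E\subset\R^2$ be compact and connected, with
$0<\mathcal H^1(E)<\infty$. For every $a>2k$, the problem
$QS(a\mathcal H^1|_E,k)$ has a solution with analytic boundary. If $E$ is a
segment and $a\le2k$, it has no solution.
\item Let $C\subset\R^2$ be compact and convex, with nonempty interior. Then
$QS(b\mathcal H^1|_{\partial C},k)$ has a solution enclosing $C$ if and only if
$b>k$.
\end{enumerate}
\end{corollary}

\subsection{Proof of Theorem \ref{t1}}

The theorem and Corollary~\ref{c1} follow from the next two propositions. For the
corollary, note that a centrally symmetric set $C$ lies in a closed ball of
radius $\frac12\diam C$.

\begin{proposition}
If $\mu$ is carried by $\overline B_R$ and $r=r(\mu)>2R$, there is a star-shaped
solution with analytic boundary that encloses $\overline B_R$.
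\end{proposition}

\begin{proof}
Choose $R<R_1<R_2<R_3<r/2$, and a mollification $f$ of $\mu$ supported in
$\overline B_{R_1}$. Let $u$ and $\Omega$ be given by Proposition~\ref{min}, with
$D=B_{R_2}$ and $D'=B_{R_3}$.

The superharmonic function $U=U^f$ attains its minimum $t$ over
$\overline B_{r-R_1}$ at a point $x$ with $|x|=r-R_1$. The set $\{U>t\}$ is
bounded and contains $B_{r-R_1}$. Let $z\in\{U>t\}\setminus D$. If $|z|\ge|x|$,
apply Lemma~\ref{two}, with the radius $R_1$, to the pair $(x,z)$. Otherwise
apply it to the pair $(z,z)$. In both cases $|\nabla U(z)|\ge k$. By (M2),
\[
\Omega\supset B_{r-R_1}\supset\overline B_{R_3}.
\]

Regularity now follows from a standard reflection argument; compare \cite{gs}.
Let $H$ be an open half-space containing $\overline B_{R_3}$, and let $\sigma$ be
the reflection in $\partial H$. Let $u^H$ equal $\max(u,u\circ\sigma)$ in $H$ and
$\min(u,u\circ\sigma)$ elsewhere. This rearrangement preserves the Dirichlet
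integral and the measure of the positivity set. Since $f$ and $k^2-Q^2$ are
nonnegative and supported in $H$, we have $J(u^H)\le J(u)$. As $u$ is the largest
minimizer, $u\circ\sigma\le u$ in $H$.

It follows that, for each unit vector $e$, the function $u$ is nonincreasing in
the direction $e$ on $\{z:z\cdot e>R_3\}$. In particular $\Omega$ is star-shaped.
Every point of $\partial\Omega$ lies outside $\overline B_{R_3}$, so near it $u$
is monotone along an open cone of directions. Thus $\Omega$ is locally a
Lipschitz subgraph. Since $Q=k$ near $\partial\Omega$, we conclude by (R) and
Remark~\ref{moll}.
\end{proof}

The converse uses the comparison with an outer tangent ball, as in \cite{sh} and
\cite[Proposition 2.2]{bke}.

\begin{proposition}\label{non}
Let $C$ be any compact convex set, not a point. If $r\le\diam C$, there is a
positive measure of mass $k|\partial B_r|$ carried by $C$ with no solution
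enclosing $C$. If $r<\diam C$, its support can be taken equal to $C$, and it can
then be taken to be a bounded function when $C$ has interior points.
\end{proposition}

\begin{proof}
Let $c_0\in C$ and $d=\max_{c\in C}|c-c_0|$. Suppose that a solution $\Omega$
encloses $C$. Let $\xi\in\partial\Omega$ be farthest from $c_0$, and let
$\rho=|\xi-c_0|>d$. With $B=c_0+B_\rho\supset\Omega$, formula \eqref{poi} gives
\begin{equation}\label{out}
k\le\int P_B(c,\xi)\,d\mu(c).
\end{equation}
Write $M=k|\partial B_r|$. If $c_0$ is an end of a diameter and
$\mu=M\delta_{c_0}$, the right-hand side is $k(r/\rho)^{N-1}<k$, a contradiction.

If $r<\diam C$, choose $c_0$ in the relative interior of $C$ with $d>r$. Let
$\mu_1$ be the probability measure on $C$ whose density, with respect to Lebesgue
measure on the affine hull of $C$, is proportional to $(d-|c-c_0|)^{N-1}$. Take
$\mu=(M-\varepsilon)\delta_{c_0}+\varepsilon\mu_1$. Since
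\[
P_B(c,\xi)\le\frac2{\omega(\rho-|c-c_0|)^{N-1}},
\]
the right-hand side of \eqref{out} is at most $k(r/d)^{N-1}+A\varepsilon$, where
$A$ depends only on $C$ and $c_0$. This is less than $k$ for small $\varepsilon$.
When $C$ has interior points, $\delta_{c_0}$ can be replaced by the uniform
probability on a small ball about $c_0$ without changing the integral.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Every component of a solution meets $\supp\mu$, so the solutions considered here
are connected.

\emph{Part 1.} Let $x\in\partial\Omega$ be nearest to the origin, so that
$|x|>R$. Let $z$ maximize $U=U^\mu$ on $\partial\Omega$. By the maximum
principle, $U-U(z)\le u$ in $\Omega$ and $U-U(z)\le0$ outside $\Omega$. Hence
$\nabla U(z)$ is a nonnegative multiple of the inner normal, of length at most
$k$. On the other hand, Lemma~\ref{two} gives
\[
|\nabla U(z)|\ge k\Big(\frac r{|x|+R}\Big)^{N-1}.
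\]
Therefore $|x|\ge r-R$.

\emph{Part 2.} We combine Lavrentiev's dilation argument with Harnack's
inequality. Let $h$ be positive and harmonic in $B_\rho$, and let $s=|x|/\rho<1$.
Differentiating the Poisson kernel of the ball gives
\[
(N-1)h(x)+x\cdot\nabla h(x)\ge\Big(\frac{N-1}{1+s}-\frac s{1-s}\Big)h(x).
\]
The right-hand side is positive for $s\le\frac{N-1}{N+1}$.

Suppose that two solutions enclose $\overline B_R$ and that
$\Omega_2\not\subset\Omega_1$. Let $\lambda$ be the supremum of the numbers $t$
such that $\Omega_2\not\subset t\Omega_1$. Then $\lambda>1$,
$\Omega_2\subset\lambda\Omega_1$, and the boundaries of these two sets share a
point $\xi$. Put $h=P_{\lambda\Omega_1}(\cdot,\xi)$. Formula \eqref{poi}, for
$\Omega_1$ at $\xi/\lambda$ and for $\Omega_2$ at $\xi$, gives
\begin{equation}\label{lav}
\int\lambda^{N-1}h(\lambda c)\,d\mu(c)=k\le\int h(c)\,d\mu(c).
\end{equation}
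By Part 1, $h$ is positive and harmonic in $B_{\lambda(r-R)}$. Our hypothesis
says that $\frac R{r-R}\le\frac{N-1}{N+1}$. So for each $c\in\overline B_R$, the
function $t\mapsto t^{N-1}h(tc)$ is strictly increasing on $[1,\lambda]$. This
contradicts \eqref{lav}.

\emph{Part 3.} We use the following proposition. Its analogue for plane
quadrature domains is due to Gustafsson and Sakai \cite{gsa}.

\begin{proposition}
Let $N=2$, let $\Omega$ be a solution enclosing $C$, and suppose that
$C\subset\{y<0\}$. Using (S2), write $\Omega\cap\{y>0\}=\{0<y<h(x)\}$. Then
$x^2+h(x)^2$ is convex on each interval where $h>0$.
\end{proposition}

\begin{proof}
We may assume that $k=1$. By \cite{kn}, $u$ is smooth up to $\partial\Omega$. By
(S2), $u$ and a local harmonic conjugate $v$ are conformal coordinates on
$W=\overline\Omega\cap\{y>0\}$. The functions $y$ and $\log|\nabla u|$ are
harmonic, and $y_u^2+y_v^2=|\nabla u|^{-2}$. Hence $\theta=-\log(y|\nabla u|)$
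satisfies $\theta_{uu}+\theta_{vv}=e^{2\theta}$. The function
\[
\Psi=\theta_u=\frac{\nabla u\cdot\nabla\theta}{|\nabla u|^2}
=-\frac{u_y}{y|\nabla u|^2}+O(1)
\]
is well defined on $W$ and tends uniformly to $+\infty$ as $y\to0$. It satisfies
$\Psi_{uu}+\Psi_{vv}=2e^{2\theta}\Psi$, so it has no negative interior minimum.

On $\partial\Omega$, let $n$ be the inner normal, let $\kappa$ be the curvature
(positive for a disc), and put $\kappa_0=-n_y/y>0$. There $v$ is arc length and
$\partial_u=\partial_n$. Moreover $\theta=-\log y$,
$\partial_n|\nabla u|=\kappa$, $y_{vv}=\kappa n_y$ and $y_v^2=1-n_y^2$. Therefore
\[
\Psi=\kappa_0-\kappa,\qquad
\partial_n\Psi=e^{2\theta}-\theta_{vv}
=\frac{1-y_v^2}{y^2}+\frac{y_{vv}}y=\kappa_0\Psi.
\]
This excludes a negative minimum on $\partial\Omega$. Hence $\kappa\le\kappa_0$,
which is the inequality $1+h'^2+hh''\ge0$.
\end{proof}

Let $(x_1,h_1)$ be a highest point of $\overline\Omega$, and suppose $h_1>0$. The
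convex function $(x-x_1)^2+h(x)^2$ has a critical point at $x_1$. It is thus at
least $h_1^2$ on the component of $\{h>0\}$ containing $x_1$, at whose ends $h$
tends to $0$. So $\Omega$ contains the upper half of the open disc with centre
$(x_1,0)$ and radius $h_1$. By (S1), $\overline\Omega$ contains the whole disc,
and \eqref{flux} gives $2\pi h_1\le|\partial\Omega|=2\pi r$. The line $\{y=0\}$
can be taken arbitrarily close to any supporting line of $C$, so
$\Omega\subset C+B_r$. \qed

\subsection{Proof of Theorem \ref{t3}}

For $0<\delta<1$, let $D'$ be the open $\delta$-neighbourhood of $K$. The
complement of $K$ in the Riemann sphere is a simply connected domain. A level
curve of its Riemann map therefore bounds a smooth Jordan domain $D$ with
$K\subset D$ and $\overline D\subset D'$. Apply Proposition~\ref{min} to a
mollification of $\mu$ supported in $D$.

We obtain a connected open set $\Omega$ with $D\subset\Omega\subset B_L$, where
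$L$ does not depend on $\delta$. By (R) and Remark~\ref{moll}, $\Omega$ is of
class $C^{1,\alpha}$, and the Green potential of $\mu$ has gradient of length
$Q\le k$ on $\partial\Omega$. It remains to show that $\partial\Omega$ misses
$\overline{D'}$ when $\delta$ is small.

The curve $\gamma$ is homotopic to a point in $D$, so Lemma~\ref{ent} applies.
Let $d=\dist(K,\partial\Omega)$. This distance is attained at some
$\xi\in\partial\Omega$ and some point $p$ of $\gamma$. There is also a point $q$
of $\gamma$ with $|q-\xi|\ge\frac12\diam K$. Now $\Omega$ lies in the punctured
disc $\{0<|z-\xi|<3L\}$, whose hyperbolic metric is
\[
\frac{|dz|}{|z-\xi|\log(3L/|z-\xi|)}.
\]
The hyperbolic metric of $\Omega$ is larger. Estimating the distance from $p$ to
$q$, we get
\[
\log\frac{\log(3L/d)}{\log(6L/\diam K)}\le\frac8{\log(b/k)}.
\]
Hence $d\ge d_0$, where $d_0>0$ is independent of $\delta$. For $\delta<d_0$ we
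have $Q=k$ near $\partial\Omega$. Then $\Omega$ is a solution, and its boundary
is analytic by (R). \qed

\begin{proof}[Proof of Corollary \ref{c2}]
By a theorem that goes back to Wa\.zewski (see \cite[Theorem 4.4]{ao}), a
continuum $E$ of finite length is the image of a closed rectifiable curve
$\gamma$ that passes at most twice through $\mathcal H^1$-almost every point.
Then $a\mathcal H^1|_E\ge\frac a2s_\gamma$, and Theorem~\ref{t3} applies when
$a>2k$. In Part 2, apply it to the curve $\partial C$.

For the converse statements, let $C$ be a plane convex body or a segment, and in
the second case let $|\partial C|$ be twice its length. A solution enclosing $C$
also encloses $C+\overline B_\varepsilon$ for some $\varepsilon>0$. The
nearest-point projection maps $\partial\Omega$ onto the boundary of this convex
set, so $|\partial\Omega|\ge|\partial C|+2\pi\varepsilon$. By \eqref{flux}, this
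forces $b>k$ and $a>2k$ respectively.
\end{proof}

\section{Final remarks}

\begin{remark}
The mass required in \cite{gs} is $2\cdot3^{N-1}$ times the threshold of
Theorem~\ref{t1}, and the conclusion there includes $B_{3R}\subset\Omega$. By
Theorem~\ref{t2}, the mass $k|\partial B_{4R}|$ already gives this inclusion. As
for \eqref{per}, Cauchy's formula and the isodiametric inequality give
$|\partial C|\le2^{1-N}|\partial B_{\diam C}|$. So by Proposition~\ref{non}, the
failure of sufficiency found in \cite{bke} occurs for every compact convex set
other than a point, and by a factor of at least $2^{N-1}$.
\end{remark}

\begin{remark}
Corollary~\ref{c2} contains the criterion for the segment stated in
\cite[Theorem 3.1]{ba}, and our proof is independent of the one given there. That
proof seeks a solution containing the disc that has the segment as a diameter. By
\eqref{flux}, such a solution can exist only if $a>\pi k$.
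\end{remark}

\begin{remark}
Quadrature surfaces are not unique in general, as Henrot \cite{he} showed with
two point masses. M.~Onodera \cite{on} proved uniqueness for measures
sufficiently close to a Dirac mass, by means of a geometric flow. Part 2 of
Theorem~\ref{t2} concerns only solutions enclosing $\overline B_R$, but its
hypothesis is explicit and tends to the existence threshold $r=2R$ as
$N\to\infty$. We have not settled uniqueness for $2R<r<\frac{2N}{N-1}R$, nor the
inclusion $\Omega\subset C+B_r$ for $N\ge3$. When $C$ is not centrally symmetric,
our results place the critical value of $r$ between the diameter of $C$ and twice
its circumradius.
\end{remark}

\end{document}
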